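# Horizon-Free Learning for Joint Pricing and Inventory Control under Arbitrary Lead Times, Capacities and Ordering Costs

Claude

*Autonomous unpublished manuscript*

Subject classifications: inventory/production: stochastic, lost sales, pricing; dynamic programming; statistics: nonparametric

Area of review: revenue management

## 1. Abstract

We determine, up to logarithmic factors, how much data a seller needs in order to price and replenish a product over $T$ periods, when every period has its own unknown, nonparametric price-demand relationship. Shortages are lost or settled at a penalty, stock cannot be discarded, and the ordering cost is any nondecreasing function of the whole order history. No concavity is assumed. We prove that $\tilde\Theta(\epsilon^{-3})$ demand observations per period are necessary and sufficient to come within $\epsilon$ per period of the optimal dynamic policy. For a seller who learns over $K$ selling seasons, the minimax regret is $\tilde\Theta(TK^{2/3})$. The bounds do not depend on lead times, capacities, fixed costs or the range of inventory levels. They are the rates of $T$ unrelated one-period pricing problems with free supply.

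## 2. Introduction

The classical theory of joint pricing and inventory control takes the demand distribution at each price as known (Federgruen and Heching 1999, Chen and Simchi-Levi 2004). Truong and Roundy asked how many samples are needed when no model of demand is available. For concave problems with immediate delivery and $|X|$ inventory levels, their algorithm loses at most $\epsilon$ per period using $\tilde O(|X|T^2/\epsilon^2)$ samples per period. This leaves a basic question. Does a long horizon, or a complicated supply system, really increase the amount of price experimentation that each period requires?

We show that for a large class of systems it does not, apart from logarithms of $T$. The class includes lost-sales systems with any lead times, several suppliers, capacities, fixed costs and budgets, in any combination. There are three results.

1. With a menu of $A$ prices, $\tilde O(A/\epsilon^2)$ observations per period suffice. With a continuum of prices, $\tilde O(\epsilon^{-3})$ suffice (Theorem 2).
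2. A seller who starts without data can achieve regret $\tilde O(TK^{2/3})$ over $K$ seasons. There is no additional term of higher order in $T$ (Theorem 4).
3. The rates for continuous prices are optimal (Theorem 5). Such guarantees become impossible if we allow minimum order quantities or backlogs that a capacity limit prevents from being filled. The regret bound also becomes impossible if only sales are observed (Theorem 6).

The difficulty is that an unsold unit may be held until the end of the season. The value function can therefore have slope of order $T$, and a small error in one demand distribution can be magnified $T$ times. Variance arguments for general Markov decision processes still leave a factor of $T$ in the number of samples per period. With lead times and general costs, there is also no simple form of optimal policy to exploit. We prove instead that large slopes are rare along the trajectory of an optimal policy, whatever its form.

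Earlier sample bounds for multi-period inventory control include those of Levi et al. (2007) and Cheung and Simchi-Levi (2019), at fixed prices. Qin et al. (2022) include pricing, for demand functions that are generalized linear or are combinations of known candidates. The per-period requirements in these papers grow polynomially with the horizon.

The closest work is that of Xie et al. (2026), who discovered that time-varying base-stock policies can be learned from $O(\epsilon^{-2})$ trajectories, regardless of $T$. That result permits dependent demands. It concerns fixed prices and backlogging without capacities or fixed costs, and its error bound grows with the lead time. They also treat stationary $(s,S)$ policies, with a logarithmic factor. Qin et al. (2026) prove the matching lower bound at zero lead time and extend the analysis to censored records.

A second line of work learns prices online under stationary demand. Kleinberg and Leighton (2003) established the exponent $2/3$ for posted prices without inventory. Chen et al. (2019) and Chen et al. (2024) add immediate replenishment, under structural assumptions on the noise. Zhang et al. (2026) obtain the exponent $2/3$ for monotone, censored demand when inventory is given exogenously. We know of no earlier horizon-free guarantee for joint pricing and replenishment under nonstationary demand.

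Section 3 gives the model, and Section 4 proves the structural property on which the upper bounds rest. Sections 5 and 6 treat learning from an experiment and learning while selling. Section 7 contains the lower bounds, and Section 8 concludes. The longer proofs are in the Appendix.

## 3. The Model

A season consists of periods $1,\dots,T$ and begins with inventory $x_1=0$. In period $t$ the seller places orders $q_{t,u}\ge0$ for delivery in periods $u=t,\dots,T$. She receives $Q_t=\sum_{s\le t}q_{s,t}$, which brings her stock to $y_t=x_t+Q_t$. She chooses a price $r_t\in[0,1]$, where $0$ stands for the lowest admissible price.

A demand $D_t\in[0,1]$ is then drawn, independently of the past, from the distribution function $F_{t,r_t}$. The seller observes $D_t$, earns $f_t(y_t,r_t,D_t)$, and carries over $x_{t+1}=(y_t-D_t)^+$. The array $q$ of all orders must lie in a set $\mathcal Q$ and costs $C(q)$. She knows $f_t$, $\mathcal Q$ and $C$, but not $F$.

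**Assumption 1.** The set $\mathcal Q$ is nonempty and compact, and $0\le q'\le q\in\mathcal Q$ implies $q'\in\mathcal Q$. The cost $C$ is bounded, lower semicontinuous and nondecreasing, with $C(0)=0$.

Thus ordering less is always feasible and never costs more. None of our bounds depends on $\mathcal Q$ or $C$.

**Assumption 2.** The function $f_t(y,r,d)$ is 1-Lipschitz in each argument and is nonincreasing in $y$ on $y\ge d$. The value $f_t(y,r,0)$ does not depend on $r$, and $f_t(0,r,0)=0$.

After a change of monetary unit, this covers the lost-sales profit
$$(p_0+r)\min(y,d)-h_t(y-d)^+-g_t(d-y)^+.$$
It also covers revenue $(p_0+r)d$, with shortages filled at unit cost $g_t$. The latter is the usual backlog model with immediate delivery, linear purchase costs and nonnegative order-up-to levels.

**Assumption 3.** For all $t$ and $z$, $F_{t,r}(z)$ is nondecreasing in $r$. The mean of $F_{t,r}$ is $\kappa$-Lipschitz in $r$, for a known $\kappa\ge1$.

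The first condition says that raising the price does not stochastically increase demand. The second is not needed for a finite menu of prices.

Let $J(\pi)$ be the expected profit of a policy $\pi$ over one season, and let $V^*$ be its maximum. Let $V_R^*$ be the maximum when prices are restricted to a set $R$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

We will solve auxiliary problems with the same $f_t$, $\mathcal Q$ and $C$. A *planning model* $(R,F,b)$ consists of finite price sets $R_t\ni0$, distribution functions $F_{t,r}$ on $[0,1]$ that are nondecreasing in $r$, and bonuses $b_t(r)\in[0,1]$ added to the profit. Let $q^t$ be the array of orders placed through period $t$, completed with zeros. The dynamic program is
$$
\begin{aligned}
v_t(x,q^{t-1})&=\max_{q^t,\ r\in R_t}\Big\{b_t(r)+\int W_{t,r}\,dF_{t,r}\Big\},\qquad v_{T+1}(x,q)=-C(q),\\
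W_{t,r}(d)&=f_t(y,r,d)+v_{t+1}\big((y-d)^+,q^t\big),\qquad y=x+Q_t,
\end{aligned}\tag{1}
$$
where $q^t\in\mathcal Q$ extends $q^{t-1}$. The *value* of the model is $v_1(0,0)$. The true problem has the same form, with $R_t=[0,1]$ and $b=0$. Measurable maximizers exist by compactness and upper semicontinuity (Bertsekas and Shreve 1978). By an *optimal policy* we mean one that attains the maximum in every state.

For a Lipschitz function $W$ and distribution functions $F,\tilde F$ on $[0,1]$, integration by parts gives
$$\int W\,dF-\int W\,d\tilde F=\int_0^1(\tilde F-F)\,W'\,dz.\tag{2}$$
In any model, we write $m_t$ for the mean demand in period $t$ at price $0$.

**Lemma 1.**

1. *In the true model and in every planning model, the slopes of $v_t$ in $x$ lie in $[-(T-t+1),1]$. Consequently $W'_{t,r}\ge-2$ and $|W'_{t,r}|\le T$.*
2. *In the true model, replacing $r$ by $r'\le r$ lowers $\int W_{t,r}\,dF_{t,r}$ by at most $3\kappa(r-r')$. Replacing $r$ by $0$ lowers it by at most $3m_t$.*

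## 4. The Value of Discarding One Unit: the Cushion Lemma

Throughout this section we fix a planning model, an optimal policy for it, and a number $\Lambda\ge\log(3T^2)$. Expectations refer to the trajectory of that policy in that model. Define
$$G_t=\max_{0\le e\le\min(1,x_{t+1})}\big[v_{t+1}(x_{t+1}-e,q^t)-v_{t+1}(x_{t+1},q^t)\big].$$
This is what the seller would pay for the right to discard up to one unit at the end of period $t$. By Lemma 1, $0\le G_t\le T-t$.

The seller cannot discard stock, but she can imitate one disposal before a deadline $n$ chosen in advance. As the deadline approaches, she cuts a growing fraction from her orders and charges the lowest price with growing probability. If sales have been fast, the reduced orders make room for the extra unit. If they have been slow, the markdowns do. For both the fraction and the probability we use
$$\rho_{u,n}=\min\Big\{1,\frac{10\Lambda}{m_u+\dots+m_n}\Big\},\qquad u\le n,$$
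with $\rho_{u,n}=1$ if the denominator vanishes. Put $L_u=\sum_{n=u}^T\rho_{u,n}$, which measures the time needed to clear stock from period $u$. Comparison with an integral gives
$$\sum_{u\le n}\rho_{u,n}m_u\le\int_0^T\min\Big(1,\frac{10\Lambda}{m}\Big)dm\le10\Lambda^2,\qquad\text{hence}\qquad\sum_um_uL_u\le10\Lambda^2T.\tag{3}$$
So the imitation is cheap. Since it cannot improve on an optimal policy, the disposal cannot be worth much.

**Lemma 2 (Cushion Lemma).** *For every $n\le T$ and every stopping time $\tau$, where stopping at $t$ may depend on the history through the end of period $t$,*
$$E\big[(G_\tau-2(n-\tau))\mathbf 1_{\{\tau\le n\}}\big]\le53\Lambda^2+\sum_{u\le n}\rho_{u,n}\,E\,b_u(r_u).$$

The sampling error of a distribution function at $z$ scales with $\sqrt{F(z)}$. In view of (2), we therefore measure the sensitivity of period $t$ by
$$S_t=\int_0^1\sqrt{F_{t,r_t}(z)}\,\big(W'_{t,r_t}(z)+2\big)\,dz.$$
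Applying Lemma 2 to windows of every dyadic length gives the next bound.

**Lemma 3.** *Let $\Gamma=53\Lambda^2T+\sum_uL_u\,E\,b_u(r_u)$. There are random variables $\lambda_t\ge1$ and $\sigma_t\ge0$ such that*
$$S_t\le\lambda_t+\sigma_t,\qquad E\sum_t\lambda_t\le4\Lambda\Gamma,\qquad E\sum_t\sigma_t^2\le9\Lambda^2\Gamma.$$

Without bonuses, the average sensitivity is thus $O(\Lambda^3)$, although a single $S_t$ can be of order $T$.

## 5. Learning from a Price Experiment: Conservative Planning

We plan with demand distributions that are slightly too small. This device is the dominated empirical distribution of Guo et al. (2019), who used it for auctions. Han et al. (2026) use a biased sample-average approximation for censored inventory data at fixed prices. Our task is to show that the bias costs little over a long horizon.

Fix a finite price set $R\ni0$. A family $\hat F$ of distribution functions on $[0,1]$ is *conservative with radii* $a_t(r)$ if it is nondecreasing in $r$ and
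$$0\le\Delta_{t,r}(z):=\sqrt{\hat F_{t,r}(z)}-\sqrt{F_{t,r}(z)}\le a_t(r)\qquad\text{for all }t,\ r\in R,\ z\in[0,1].$$
Suppose that we have $N_t(r)$ observations for period $t$ and price $r$, with empirical distribution function $F^{\rm emp}_{t,r}$. For a parameter $\iota\ge1$, set
$$a_t(r)=4\sqrt{\frac{\iota}{N_t(r)}},\qquad\sqrt{\hat F_{t,r}(z)}=\min\Big\{1,\ \min_{r'\in R,\ r'\ge r}\Big[\sqrt{F^{\rm emp}_{t,r'}(z)}+\frac{a_t(r')}2\Big]\Big\}.\tag{4}$$

**Lemma 4.** *For $N$ independent observations from $F$, the inequality $\sup_z|\sqrt{F^{\rm emp}}-\sqrt F|\le2\sqrt{\iota/N}$ fails with probability at most $2Ne^{-\iota}$. If it holds for every $(t,r)$, then (4) is conservative.*

To compare a conservative model with the true one, we pass between them along the path
$$\sqrt{F^\theta_{t,r}}=\sqrt{F_{t,r}}+\theta\Delta_{t,r},\qquad0\le\theta\le1.$$
Each $F^\theta$ is again nondecreasing in $r$. We reoptimize at every $\theta$, so that Section 4 applies along the whole path.

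**Lemma 5.** *Let $\beta$ be continuously differentiable on $[\theta_0,1]$, with $0\le\beta(\theta)b_t(r)\le1$. Let $\Phi(\theta)$ be the value of the planning model with fixed price sets $R_t\subseteq R$, distributions $F^\theta$ and bonuses $\beta(\theta)b$. Then $\Phi$ is Lipschitz, and for almost every $\theta$,*
$$\Phi'(\theta)\ge E\sum_t\big[\beta'(\theta)b_t(r_t)-2I_t\big],\qquad I_t=\int_0^1\Delta_{t,r_t}\sqrt{F^\theta_{t,r_t}}\,(W'_{t,r_t}+2)\,dz.$$
*Here $E$ and $W$ refer to model $\theta$ and its optimal policy.*

**Theorem 1.** *If $\hat F$ is conservative with all radii at most $a$, then the value of $(R,\hat F,0)$ is at least $V_R^*-468\,aT\log^3(3T^2)$.*

**Proof.** Take $\Lambda=\log(3T^2)$ and $b=0$, so that $\Gamma=53\Lambda^2T$. In every model $\theta$, Lemma 3 and the Cauchy–Schwarz inequality give
$$E\sum_tS_t\le4\Lambda\Gamma+3\Lambda\sqrt{T\Gamma}\le234\Lambda^3T.$$
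Since $I_t\le aS_t$, Lemma 5 gives $\Phi'\ge-468a\Lambda^3T$. Integrate over $[0,1]$. □

The next lemma converts planned value into true profit.

**Lemma 6.** *Let $\hat\pi$ be optimal for a planning model $(R,\hat F,b)$ with value $\hat V$. Then $J(\hat\pi)\ge\hat V-T-T^2$. If $\hat F$ is conservative, then*
$$J(\hat\pi)\ge\hat V-E\sum_t\big[b_t(r_t)+4a_t(r_t)\big],$$
*where the expectation is under $\hat\pi$ and the true demands.*

**Proof.** Telescope the value functions of the planning model along the true trajectory. By (1) and (2),
$$J(\hat\pi)+E\sum_tb_t(r_t)-\hat V=E\sum_t\int_0^1(\hat F_{t,r_t}-F_{t,r_t})\,W'_{t,r_t}\,dz.$$
The first claim follows from $|W'|\le T$. The second follows from $W'\ge-2$ and $0\le\hat F_{t,r}-F_{t,r}\le2a_t(r)$. □

**Conservative Planning (CP) Algorithm**

**Input:** A finite price set $R\ni0$; $N$ independent demands for every period and every price in $R$; a failure probability $p$.

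**Output:** A policy $\hat\pi$.

**Algorithm:**

1. Compute $\hat F$ from (4), with $\iota=\log(3N|R|T/p)$.
2. Return an optimal policy for $(R,\hat F,0)$.

**Theorem 2.** *With probability at least $1-p$, the CP Algorithm satisfies*
$$V_R^*-J(\hat\pi)\le1900\,T\log^3(3T^2)\sqrt{\frac{\log(3N|R|T/p)}{N}}.$$
*Hence $\tilde O(|R|/\epsilon^2)$ observations per period give $J(\hat\pi)\ge V_R^*-\epsilon T$. With a uniform price grid, $\tilde O(\kappa/\epsilon^3)$ observations per period give $J(\hat\pi)\ge V^*-\epsilon T$.*

**Proof.** Combine Lemma 4, Theorem 1 and Lemma 6. For the last statement take $R=\{0,1/A,\dots,(A-1)/A\}$ with $A=\lceil6\kappa/\epsilon\rceil$. Lemma 1 and backward induction give $V_R^*\ge V^*-\epsilon T/2$. □

## 6. Learning while Selling: the Dyadic Bonus Algorithm

The seller now faces $K$ independent seasons and has no initial data. If she uses policy $\pi_k$ in season $k$, her regret is $\sum_kE[V^*-J(\pi_k)]$. Experimenting first and then applying the CP Algorithm gives only $\tilde O(TK^{3/4})$.

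To do better we use exploration bonuses, as in optimistic reinforcement learning (Azar et al. 2017), while keeping the demand distributions conservative. The bonus must compensate for an error that grows with $\lambda_t$, and Lemma 3 controls only the first moment of $\lambda_t$. We deal with this by giving larger bonuses to prices on coarser grids. When $\lambda_t$ is large, the planner can round the price down to a grid that is $\lambda_t$ times coarser, at a cost that is only linear in $\lambda_t$. That grid has $\lambda_t$ times fewer points, so each point can carry a bonus $\lambda_t$ times larger.

For $\epsilon\in(0,1]$, let $A=\lceil\kappa/\epsilon\rceil$ and $R=\{0,1/A,\dots,(A-1)/A\}$. For $r=i/A>0$, let $\eta(r)$ be the largest power of two that divides $i$. Then $\sum_{r>0}\eta(r)\le A\log_2(2A)$. Define
$$b_t(0)=0,\qquad b_t(r)=\eta(r)\,a_t(r)^2/\epsilon\quad(r>0).\tag{5}$$

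**Theorem 3.** *Suppose that $\hat F$ is conservative, that $a_t(0)\le\epsilon$, and that $b_t(r)\le1/2$ for all $t$ and $r$. Then the value $\hat V$ of $(R,\hat F,2b)$ satisfies*
$$\hat V\ge V^*-O\big(\epsilon T\log^5(3T^2/\epsilon)\big).$$

**Dyadic Bonus (DB) Algorithm**

**Input:** The constant $\kappa$ and the number of seasons $K\ge\kappa$.

**Output:** A policy for each season.

**Algorithm:** Set $\epsilon=(\kappa/K)^{1/3}$ and $\iota=\log(3K^4T^2)$. Stop when $K$ seasons have passed.

1. Begin with seasons in which nothing is ordered and one price is charged throughout. Use price $0$ for $\lceil16\iota/\epsilon^2\rceil$ seasons, and each other $r\in R$ for $\lceil32\iota\eta(r)/\epsilon\rceil$ seasons.
2. Before each later season, compute (4) and (5) from all data so far. Follow an optimal policy for $(R,\hat F,2b)$.

**Theorem 4.** *The regret of the DB Algorithm is $O\big(\kappa^{1/3}\,TK^{2/3}\log^5(2KT)\big)$.*

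**Proof.** By Assumption 2, $V^*\le T$, and ordering nothing earns at least $-T$. Step 1 therefore contributes $O(T\kappa\epsilon^{-2}\log^2(2KT))$. It ensures that $a_t(0)\le\epsilon$ and $b_t(r)\le1/2$ from then on.

Regard the observations for each $(t,r)$ as read in order from an i.i.d. sequence. Apply Lemma 4 to all pairs $(t,r)$ and all sample sizes up to $K$. Since $A\le K$, all the models are conservative with probability at least $1-1/(KT)$. A season with a nonconservative model has regret at most $4T^2$, by Lemma 6 and $\hat V\ge-T$. Such seasons contribute at most $4T$ in expectation.

For the other seasons, note that $4a_t(r)\le2a_t(r)^2/\epsilon+2\epsilon\le2b_t(r)+4\epsilon$. By Theorem 3 and Lemma 6, the regret of such a season, given the past, is at most
$$O\big(\epsilon T\log^5(2KT)\big)+4E\sum_tb_t(r_t).$$
Each use of price $r$ in period $t$ increases $N_t(r)$ by one. On every sample path, the bonuses over all seasons therefore total at most
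$$T\sum_{r>0}\frac{16\iota\,\eta(r)}{\epsilon}\sum_{N=1}^K\frac1N=O\big(T\kappa\epsilon^{-2}\log^3(2KT)\big).$$
Finally, $K\epsilon=\kappa\epsilon^{-2}=\kappa^{1/3}K^{2/3}$. □

## 7. Lower Bounds

The rates above are already forced when supply is free and immediate. The proof is a Lipschitz, multi-period version of the construction of Kleinberg and Leighton (2003).

**Theorem 5.** *Consider any algorithm that chooses at most $KT$ pairs $(t,r)$ adaptively, observes a demand for each, and returns a policy $\pi$. On some instance satisfying Assumptions 1–3 with $\kappa=1$,*
$$E[V^*-J(\pi)]\ge TK^{-1/3}/1280.$$
*Likewise, every online algorithm has regret at least $TK^{2/3}/1280$ on some such instance.*

We next show that three restrictions of the model cannot simply be dropped. The first two examples use a rare demand event with a long-lasting cost, as does the valuation lower bound of Qin et al. (2026).

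**Theorem 6.** *Let $T$ be even and $\kappa=1$.*

1. *If minimum order quantities are allowed, every algorithm with at most $T/2$ observations per period has $E[V^*-J(\pi)]\ge T/64$ on some instance.*
2. *The same holds under Assumption 1 if shortages persist, so that $x_{t+1}=y_t-D_t$.*
3. *In the model of Section 3, suppose that only the sales $\min(y_t,D_t)$ are observed. For $K\le\sqrt{T/8}$, every online algorithm has regret at least $KT/16$ on some instance.*

## 8. Conclusion

When ordering less is always possible and shortages do not accumulate, learning to price and replenish has the same worst-case rate per period as learning a single price. The supply system does not enter the bounds, and the horizon enters the per-period rates only through logarithms.

Our bound of $\tilde O(\epsilon^{-3})$ samples per period compares with $\tilde O(|X|T^2\epsilon^{-2})$ in Truong and Roundy. The two models are not nested. They allow an unknown profit function and persistent backlogs, and concavity gives them a better power of $\epsilon$ when $|X|$ and $T$ are fixed. We require known costs, monotone demand and an empty initial stock, and we dispense with concavity, discrete inventory and immediate delivery.

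At a fixed price, Theorem 2 uses $\tilde O(T^3/\delta^2)$ observations in all for total error $\delta$. Qin et al. (2026) show that $\Omega(T^3/\delta^2)$ are needed with free, immediate replenishment. Up to logarithms, no supply system satisfying Assumption 1 is therefore harder to learn than that one.

Of the five logarithms in Theorem 4, two come from the Cushion Lemma, two from the dyadic scales in Lemma 3, and one from integrating along the path of models. We have not optimized these or the constants. The results are statistical: the algorithms solve dynamic programs with known distributions, which can be expensive when lead times are long. Whether the logarithms of $T$ can be removed remains open.

## Appendix. Technical Proofs

We write $D_t(r)=F_{t,r}^{-1}(U_t)$, with $U_1,\dots,U_T$ independent and uniform, and put $\bar D_t=D_t(0)$. Then $D_t(r)\le\bar D_t$ for all $r$.

**Proof of Lemma 1.** We use backward induction. Fix $q^t$, $r$ and $d$. The function $y\mapsto f_t(y,r,d)+v_{t+1}((y-d)^+,q^t)$ has slopes in $[-1,1]$ for $y<d$, and in $[-(T-t+1),1]$ for $y>d$. Expectation preserves these bounds. So does maximization, because the feasible set does not depend on $x$. The bounds on $W'$ follow, using for $t=T$ that $v_{T+1}$ is constant in $x$.

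For part 2, $W_{t,r}$ is 1-Lipschitz in $r$. The function $F_{t,r}-F_{t,r'}$ is nonnegative and has integral at most $\kappa(r-r')$. By (2), the loss is at most $(1+2\kappa)(r-r')$. For price $0$, comparing through $d=0$ gives
$$|f_t(y,0,\bar D_t)-f_t(y,r,D_t(r))|\le2\bar D_t.\tag{6}$$
The next inventory falls by at most $\bar D_t$, which lowers $v_{t+1}$ by at most $\bar D_t$. □

**Proof of Lemma 2.** Let $V$ be the value of the model. Write $\rho_u=\rho_{u,n}$, which is nondecreasing in $u$, and $M_s=m_s+\dots+m_n$. We couple two systems.

The *virtual* system follows the optimal policy. If $\tau\le n$, it discards the amount that attains $G_\tau$ at the end of period $\tau$, and continues optimally from the new state. Its expected profit, including bonuses, is $V+E[G_\tau\mathbf 1_{\{\tau\le n\}}]$. In this proof, unprimed variables refer to the virtual system, with $x_{\tau+1}$ measured after the disposal.

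The *real* system, whose variables are primed, never discards. It copies the virtual decisions with two changes.

- From each order for delivery in a period $u\le n$ it withholds the fraction $\rho_u$. Orders are processed as they are placed, and withholding stops, possibly within an order, when the total withheld reaches $22\Lambda^2$. Let $H_u\le\rho_uQ_u$ be the amount withheld from the deliveries of period $u$.
- For $u\le n$ it draws independent variables $\xi_u\sim\text{Bernoulli}(\rho_u)$, and charges price $0$ when $\xi_u=1$. Thus $D'_u=D_u+\xi_u(\bar D_u-D_u)$.

Set $H_u=\xi_u=0$ for $u>n$. By Assumption 1, the real orders are feasible and cost no more than the virtual ones. The real decisions use only past values of $U$ and private coins. These are independent of current and future values of $U$, so backward induction in (1) shows that the real expected profit is at most $V$. It remains to bound the difference between the two profits.

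*Step 1: With probability at least $1-1/T$, we have $x'_{n+1}\le x_{n+1}$.*

A sum $X$ of independent $[0,1]$-valued variables, with $EX=\mu$, satisfies $Ee^X\le e^{2\mu}$ and $Ee^{-X}\le e^{-\mu/2}$. Hence each of the events $X>2\mu+\Lambda$ and $X<\mu/2-\Lambda$ has probability at most $e^{-\Lambda}$. By (3), outside an event of probability at most $(2T+1)e^{-\Lambda}\le1/T$, we have for all $s\le n$
$$\sum_{u\le n}\rho_u\bar D_u\le21\Lambda^2,\qquad\sum_{u=s}^n\bar D_u\ge\frac{M_s}2-\Lambda,\qquad\sum_{u=s}^n(D'_u-D_u)\ge\frac12\sum_{u=s}^n\rho_u(\bar D_u-D_u)-\Lambda.$$
For the third inequality we condition on all the $U_t$, which determine the virtual trajectory.

Assume these inequalities, and suppose that $x'_{n+1}>0$. Let $s\le n$ be the last period with $x'_s=0$. The inventory recursion gives
$$x'_{n+1}=\sum_{u=s}^n(Q_u-H_u-D'_u),\qquad x_{n+1}\ge\sum_{u=j}^n(Q_u-D_u)-1\quad\text{for every }j\le n.\tag{7}$$

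Suppose first that $\sum_uH_u=22\Lambda^2$. By (7), for every $j\le s$,
$$x_{n+1}-x'_{n+1}\ge\sum_{u=j}^{s-1}(Q_u-\bar D_u)+\sum_{u=s}^nH_u-1.$$
Average these inequalities with weights $\rho_j-\rho_{j-1}$ for $j<s$ and $1-\rho_{s-1}$ for $j=s$, where $\rho_0=0$. This gives
$$x_{n+1}-x'_{n+1}\ge\sum_{u<s}\rho_u(Q_u-\bar D_u)+\sum_{u=s}^nH_u-1\ge22\Lambda^2-21\Lambda^2-1\ge0.$$

Otherwise $H_u=\rho_uQ_u$ for all $u\le n$. Since $x'_{n+1}>0$, (7) implies that $\sum_{u=s}^nQ_u\ge\sum_{u=s}^nD_u$ and that $\rho_s<1$. In particular $\rho_sM_s=10\Lambda$. Taking $j=s$ in (7),
$$
\begin{aligned}
x_{n+1}-x'_{n+1}&\ge\rho_s\sum_{u=s}^nD_u+\frac{\rho_s}2\sum_{u=s}^n(\bar D_u-D_u)-\Lambda-1\\
&\ge\frac{\rho_s}2\Big(\frac{M_s}2-\Lambda\Big)-\Lambda-1\ \ge\ \Lambda-1\ \ge\ 0.
\end{aligned}
$$

*Step 2: Comparison of profits.*

Let $w_u=(\min(y_u,D_u)-\min(y'_u,D_u))^+$. By Assumption 2 and (6),
$$f_u(y_u,r_u,D_u)-f_u(y'_u,r'_u,D'_u)\le(y'_u-y_u)^++w_u+2\xi_u\bar D_u.\tag{8}$$
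The identity $(y_u-y'_u)^+=w_u+\big((y_u-D_u)^+-(y'_u-D_u)^+\big)^+$ implies
$$w_u+(x_{u+1}-x'_{u+1})^+\le(x_u-x'_u)^++H_u+\xi_u\bar D_u.$$
Hence $\sum_uw_u\le22\Lambda^2+\sum_u\xi_u\bar D_u$. By (3), the last two terms of (8) contribute at most $52\Lambda^2$ in expectation over the season.

The real system receives no more and faces no less demand. Therefore $y'_u\le y_u$ before the disposal, and $y'_u\le y_u+1$ after it. If $x'_{n+1}\le x_{n+1}$, then $y'_u\le y_u$ for all $u>n$. By Step 1, the first term of (8) contributes at most $E[(n-\tau)\mathbf 1_{\{\tau\le n\}}]+1$.

Finally, the real system loses bonus only when $\xi_u=1$. Through period $\tau$ the virtual trajectory is the original optimal one, so the expected loss in these periods is at most the sum in the statement of the lemma. In periods $\tau+1,\dots,n$ the loss is at most $n-\tau$. Adding the contributions proves the lemma. □

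**Proof of Lemma 3.** Let $P_t$ denote probability given the history before the demand of period $t$. Write $W=W_{t,r_t}$ and $Z(z)=\int_z^1(W'+2)$. The function $Z$ is nonincreasing, and
$$Z(D_t)=W(1)-W(D_t)+2(1-D_t)\le G_t+3.$$
Hence $F_{t,r_t}(z)\le P_t(G_t+3\ge Z(z))$. Substituting $g=Z(z)$ gives
$$S_t\le\int_0^\infty\sqrt{P_t(G_t+3\ge g)}\,dg\le6+\sum_\ell3\ell\sqrt{P_t(G_t>3\ell)}.$$
Here $\ell$ runs over the values $1,2,4,\dots$ with $3\ell<T$. There are at most $\Lambda$ of them.

Let $\chi_{n,\ell}$ be the indicator that $G_t>3\ell$ for some period $t\in(n-\ell,n]$, with $\chi_{0,\ell}=0$. Apply Lemma 2 with $\tau$ the first such period, and $\tau=\infty$ if there is none. When $\tau\le n$, we have $G_\tau-2(n-\tau)>\ell$. Summing over $n$ gives
$$\ell\,E\sum_{n=1}^T\chi_{n,\ell}\le\Gamma.\tag{9}$$
Define
$$\lambda_t=6+\sum_\ell3\ell\,\chi_{t-1,\ell},\qquad\sigma_t=\sum_\ell3\ell\,(1-\chi_{t-1,\ell})\sqrt{P_t(G_t>3\ell)}.$$
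Then $S_t\le\lambda_t+\sigma_t$, and (9) gives $E\sum_t\lambda_t\le6T+3\Lambda\Gamma\le4\Lambda\Gamma$.

Let $Y_\ell$ count the periods $t$ with $G_t>3\ell$ and $\chi_{t-1,\ell}=0$. Any two such periods are more than $\ell$ apart. Each makes $\chi_{n,\ell}=1$ for $n=t,\dots,t+\ell-1$, and these indices are at most $T$ because $G_t\le T-t$. So (9) gives $EY_\ell\le\Gamma/\ell^2$. By the Cauchy–Schwarz inequality,
$$E\sum_t\sigma_t^2\le\Lambda\sum_\ell9\ell^2\,EY_\ell\le9\Lambda^2\Gamma.\qquad\square$$

**Proof of Lemma 4.** By the quantile transformation, it suffices to treat the uniform distribution. The relative entropy between Bernoulli laws with means $s'$ and $s$ is at least $(\sqrt{s'}-\sqrt s)^2$. By Chernoff's bound, the square-root error at a fixed point exceeds $\sqrt{\iota/N}$ with probability at most $2e^{-\iota}$. Apply this at the points $1/N,\dots,1$. Between these points, monotonicity adds at most $1/\sqrt N$.

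For the second claim, each bracket in (4) is at least $\sqrt{F_{t,r'}}\ge\sqrt{F_{t,r}}$. The bracket with $r'=r$ is at most $\sqrt{F_{t,r}}+a_t(r)$. By construction, $\hat F_{t,r}$ is a distribution function and is nondecreasing in $r$. □

**Proof of Lemma 5.** We have
$$F^\theta=(1-\theta)^2F+2\theta(1-\theta)\sqrt{F\hat F}+\theta^2\hat F,$$
a mixture of three fixed distribution functions. Profits are bounded because $\mathcal Q$ is compact. Thus the expected profit of a fixed policy is differentiable in $\theta$, with derivative bounded uniformly over policies. The maximum $\Phi$ of these functions is therefore Lipschitz.

At an interior point of differentiability, $\Phi'$ equals the derivative of the profit of a policy optimal there, since that profit touches $\Phi$ from below. By the product rule, this derivative is the sum over $t$ of the derivatives obtained by varying period $t$ alone. The continuation value of the policy is $v_{t+1}$ in every state. By (2), the term for period $t$ is
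$$E\Big[\beta'(\theta)b_t(r_t)-2\int_0^1\Delta_{t,r_t}\sqrt{F^\theta_{t,r_t}}\,W'_{t,r_t}\,dz\Big].$$
Replacing $W'$ by $W'+2$ can only decrease it. □

**Proof of Theorem 3.** Set
$$\Lambda=\log\frac{3T^2}\epsilon,\qquad\theta_0=e^{-\Lambda},\qquad\beta(\theta)=\theta^2\Big(2+\frac{\log\theta}\Lambda\Big),\qquad\bar L=\frac1{280\,\epsilon\Lambda^3}.$$
On $[\theta_0,1]$ we have $\theta^2\le\beta\le2\theta^2$ and $\beta'=2\beta/\theta+\theta/\Lambda$. Also $\beta(1)=2$.

Let $\hat m_t$ and $\hat L_t$ be the quantities of Section 4 computed from $\hat F$. Call period $t$ *slow* if $\hat L_t>\bar L$. Put $R_t=\{0\}$ in slow periods and $R_t=R$ in the others, and define $\Phi$ as in Lemma 5. Then $\hat V\ge\Phi(1)$.

*Step 1: The start of the path.* Since $a_t(0)\le\epsilon$, the true means satisfy $m_t\le\hat m_t+2\epsilon$. By (3),
$$\sum_{t\text{ slow}}m_t\le2\epsilon T+\frac1{\bar L}\sum_t\hat m_t\hat L_t=O(\epsilon T\Lambda^5).$$
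In the true dynamic program, replace the optimal price by $0$ in slow periods, and round it down to $R$ in the others. By Lemma 1, the one-step losses are at most $3m_t$ and $3\epsilon$, respectively. By (2), replacing $F$ by $F^{\theta_0}$ loses at most a further $2\theta_0T\le\epsilon$ per period. Bonuses are nonnegative, so backward induction gives
$$\Phi(\theta_0)\ge V^*-O(\epsilon T\Lambda^5).\tag{10}$$

*Step 2: One period of model $\theta$.* Fix a period and a history under the optimal policy of model $\theta$, and drop the index $t$. Let $r$ be the price chosen, let $S,\lambda,\sigma$ be as in Lemma 3, and put $\omega=W_r'+2\ge0$.

Choose a power of two in $[\lambda,2\lambda)$, and round $Ar$ down to a multiple of it. Call the result $Ar'$. The price $r'$ is available, since in a slow period $r'=r=0$. Either $r'=0$ or $\eta(r')\ge\lambda$. In both cases,
$$0\le r-r'\le2\lambda\epsilon/\kappa,\qquad\lambda\,a(r')^2/\epsilon\le b(r')+\lambda\epsilon.\tag{11}$$

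The price $r$ is at least as good as $r'$ in (1), and $W_{r'}\ge W_r-(r-r')$. By (2),
$$\int_0^1(F^\theta_r-F^\theta_{r'})\,W'_r\le\beta\,(b(r)-b(r'))+(r-r').$$
Moreover, $\int_0^1(F^\theta_r-F^\theta_{r'})\le\kappa(r-r')+2\theta a(r)$. Adding twice this inequality and using (11),
$$\int_0^1(F^\theta_r-F^\theta_{r'})\,\omega\le\beta\,(b(r)-b(r'))+6\lambda\epsilon+4\theta a(r).\tag{12}$$
Both $F$ and $F^\theta$ are nondecreasing in the price. Hence, pointwise,
$$F^\theta_r-F^\theta_{r'}\ge\sqrt{F^\theta_r}\Big(\sqrt{F^\theta_r}-\sqrt{F^\theta_{r'}}\Big)\ge\theta\sqrt{F^\theta_r}\,\big(\Delta_r-a(r')\big).$$
Inserting this in (12) bounds the integral $I$ of Lemma 5:
$$I\le a(r')S+\frac\beta\theta\,(b(r)-b(r'))+\frac{6\lambda\epsilon}\theta+4a(r).$$

By the arithmetic–geometric mean inequality, $\lambda\ge1$ and (11),
$$a(r')S\le a(r')(\lambda+\sigma)\le\frac{\theta\lambda\,a(r')^2}\epsilon+\frac\epsilon{2\theta}(\lambda+\sigma^2)\le\theta b(r')+\frac\epsilon{2\theta}(3\lambda+\sigma^2).$$
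In the same way, since $a(r)^2/\epsilon\le b(r)+\epsilon$,
$$8a(r)\le\frac\theta{2\Lambda}\,b(r)+\frac{33\Lambda\epsilon}\theta.$$
Because $\beta/\theta\ge\theta$, the terms in $b(r')$ have a nonpositive sum in the bound on $I$. Using $\beta'=2\beta/\theta+\theta/\Lambda$, we obtain
$$\beta'b(r)-2I\ge\frac\theta{2\Lambda}\,b(r)-\frac\epsilon\theta\,(15\lambda+\sigma^2+33\Lambda).\tag{13}$$

*Step 3: Summation.* Let $B=E\sum_tb_t(r_t)$ in model $\theta$. By (13) and Lemmas 3 and 5, for almost every $\theta$,
$$\Phi'(\theta)\ge\frac{\theta B}{2\Lambda}-\frac{70\,\epsilon\Lambda^2\Gamma}\theta.$$
The mean demands in model $\theta$ are at least those under $\hat F$, so its clearing times $L_t$ are at most $\hat L_t$. Bonuses vanish in slow periods. Therefore $\Gamma\le53\Lambda^2T+2\theta^2\bar LB$. By the choice of $\bar L$, the terms in $B$ cancel, leaving
$$\Phi'(\theta)\ge-3710\,\epsilon\Lambda^4T/\theta.$$
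Integrating over $[\theta_0,1]$ gives $\Phi(1)\ge\Phi(\theta_0)-3710\,\epsilon\Lambda^5T$. Together with (10), this proves the theorem. □

**Proof of Theorem 5.** Let $f_t=r\min(y,d)$, and let one unit be available free and immediately in every period. Demands are Bernoulli. Put $m=\lceil4K^{1/3}\rceil$, and divide $[1/2,1]$ into intervals $\mathcal I_1,\dots,\mathcal I_m$ of equal length. The candidate mean demands are
$$\mu_0(r)=\min\Big(\frac14,\frac1{8r}\Big),\qquad\mu_j(r)=\mu_0(r)+\frac18\operatorname{dist}(r,\mathbb R\setminus\mathcal I_j).$$
All are nonincreasing and 1-Lipschitz, with values in $[1/8,1/4]$. Under $\mu_j$ with $j\ge1$, a price outside $\mathcal I_j$ loses at least $1/(64m)$. The relative entropy from $\mu_0$ to $\mu_j$ for one observation is zero outside $\mathcal I_j$. Inside $\mathcal I_j$ it is at most $(32m)^{-2}/(7/64)\le1/(100m^2)$.

Independently for each period, choose the index $j_t=0$ with probability $1/2$, and otherwise uniformly from $\{1,\dots,m\}$. Let $n_{t,j}$ be the expected number of observations of period $t$ at prices in $\mathcal I_j$, given $j_t=0$. Then $\sum_{t,j}n_{t,j}\le2KT$.

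Let $r_t$ be the price charged by the returned policy. It depends only on the data, earlier demands and private randomness. The chain rule and Pinsker's inequality give
$$P(r_t\in\mathcal I_j\mid j_t=j)\le P(r_t\in\mathcal I_j\mid j_t=0)+\sqrt{n_{t,j}/(200m^2)}.$$
Averaged over $t$ and $j$, the right side is at most $1/m+\sqrt{K/(100m^3)}\le1/2$. The expected loss under the prior is therefore at least $T/(256m)\ge TK^{-1/3}/1280$. The same argument, with the same prior, applies to each season of an online algorithm. □

**Proof of Theorem 6.** Write $T=2n$. In all three examples the seller can order only in period 1, with immediate delivery and at no cost. The first $n$ periods have no holding or shortage costs. The last $n$ periods have no demand, and each unit held or backlogged costs 1 per period.

*Parts 1 and 2.* The order is either $0$ or $n$ in part 1, and is any amount in $[0,n]$ in part 2. For $t\le n$, the revenue per unit sold is $1/2+r/8$. Demand is $0$ with probability $j_tr/(2n)$ and is $1$ otherwise, where the $j_t$ are independent fair bits. Ordering $n$ and charging $r_t=1-j_t$ earns $\sum_{t\le n}(5-j_t)/8$.

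Let $X$ count the periods $t\le n$ with zero demand. After an order of $n-s$ in part 2, the last $n$ periods cost $n|X-s|$. The same is true in part 1 with $s=0$. Given the data and the order, $P(X>0)\le1/2$, and hence $E|X-s|\ge EX$. The expected profit is therefore at most
$$\sum_{t\le n}E\Big[\frac12+\frac{r_t}8-\frac{j_tr_t}2\Big].$$
Every summand is positive, so this also covers ordering nothing in part 1.

Period $t$ thus contributes a loss of at least $E|r_t-(1-j_t)|/8$. With at most $n$ observations of period $t$, the laws of $r_t$ under $j_t=0$ and $j_t=1$ are within total variation distance $1/2$. The average loss per period is at least $1/32$, and the total is at least $n/32=T/64$.

*Part 3.* The order is any $z\in[0,n]$, and the revenue per unit sold is 1. At every price, $D_t=\min(1,(\nu-t+1)^+)$, where $\nu$ is uniform on $[0,n]$ and is the same in all seasons. The regret of a season is $\nu-z$ if $z\le\nu$, and $n(z-\nu)$ otherwise.

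Fix the algorithm's private randomness, and let $z_1,\dots,z_K$ be its orders when $\nu=n$. For any other $\nu$, it places these same orders up to and including the first one that exceeds $\nu$, because until then it sees the same sales.

If $\max_kz_k\le n/4$, the regret is at least $Kn/4$ whenever $\nu\ge n/2$. Its expectation is then at least $Kn/8$. Otherwise, the increments $\gamma_k$ of the running maximum of $0,z_1,\dots,z_K$ sum to more than $n/4$. The first order that exceeds $\nu$ then has expected cost
$$\frac12\sum_k\gamma_k^2\ge\frac{n^2}{32K}\ge\frac{Kn}8,$$
since $K^2\le n/4$. In both cases the expected regret is at least $KT/16$. □

## References

Azar, M. G., I. Osband, R. Munos. 2017. Minimax regret bounds for reinforcement learning. *Proc. International Conference on Machine Learning*.

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

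Chen, B., X. Chao, H.-S. Ahn. 2019. Coordinating pricing and inventory replenishment with nonparametric demand learning. *Operations Research* 67(4).

Chen, B., Y. Wang, Y. Zhou. 2024. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Science* 70(5).

Chen, X., D. Simchi-Levi. 2004. Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The finite horizon case. *Operations Research* 52(6).

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research* 44(2).

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Operations Research* 47(3).

Guo, C., Z. Huang, X. Zhang. 2019. Settling the sample complexity of single-parameter revenue maximization. *Proc. ACM Symposium on Theory of Computing*.

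Han, Y., X. Fan, J. Zhang, Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proc. IEEE Symposium on Foundations of Computer Science*.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32(4).

Qin, H., D. Simchi-Levi, L. Wang. 2022. Data-driven approximation schemes for joint pricing and inventory control models. *Management Science* 68(9) 6591–6609.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Working paper, School of ORIE, Cornell University.

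Xie, Y., W. Ma, L. Xin. 2026. VC theory for inventory policies. arXiv:2404.11509, first version 2024.

Zhang, M., Y. Wang, H. Luo. 2026. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.
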